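# SATURATION IN DEPTH: EXACT LEARNING COEFFICIENTS AND EFFECTIVE REGULARITY OF DEEP POLYNOMIAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a singular model, Bayesian prediction can generalize better than maximum likelihood. For linear networks the gap is understood: the learning coefficient is known exactly, and a rank-deficient truth of rank $r$ becomes *effectively regular* once the width reaches $N+M-r$, for $M$ inputs and $N$ outputs. We prove the corresponding results for deep networks with monomial activations. Above explicit widths, we compute the learning coefficient at every true function, at any depth of at least two hidden layers. It is the value of a linear program that depends on the truth only through the number $r$ of input directions it uses. For total degree $K$ and $r<M$, the threshold $N+M-r$ becomes $N\binom{M+K-1}{M}+M-r$. We also find the exact common width at which such a network saturates at all truths simultaneously. The proofs rest on a negative-moment inequality that can be iterated through nonlinear layers.

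## 1 INTRODUCTION

A deep network can compute the same function with many different weights. Singular learning theory measures this redundancy by the learning coefficient $\lambda$, which gives the Bayesian generalization error $\lambda/n$ (Watanabe, 2009). A point estimate need not achieve that rate.

Anonymous (2027) gave a condition under which it does. If the prior, pushed forward to a regular space of functions, has a continuous positive density at the truth, then Bayes and maximum likelihood have the same leading error. Such a model is called *effectively regular*. One route to this property is *saturation*: the network is so wide that its degenerate weights carry too little prior mass to matter. That paper finds the saturation threshold of linear networks and a sufficient width for one quadratic layer. It leaves deep nonlinear networks open.

Depth creates a real difficulty. The neurons of a layer can fail to span their feature space by lying near any of many algebraic varieties, and every later nonlinearity amplifies the failure. The Bartlett decomposition, which handles linear layers, no longer applies.

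We show that in a wide network only one degeneration matters: the first weight matrix can nearly lose rank. All other degenerations, in all layers together, leave the prior density bounded.

**Contributions.**

1. We prove a reduction principle. A wide deep monomial network has the law of a random polynomial with a well-behaved density, composed with one random linear map (Theorem 1).
2. We compute its learning coefficient at every truth (Theorem 2). This extends the formula of Aoyagi & Watanabe (2005) to deep nonlinear networks.
3. We determine exactly when it saturates (Theorem 3). For networks of a common width we find the saturation width with no width assumption (Theorem 4).
4. We give a sufficient width for arbitrary polynomial activations, biases and input distributions (Proposition 1).

## 2 PRELIMINARIES

**Model.** Fix $L\ge2$ hidden layers, with widths $H_1,\dots,H_L$ and activation degrees $k_1,\dots,k_L\ge2$. The network $f_w:\mathbb R^M\to\mathbb R^N$ is
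$$f_w(x)=A\Big(B_L\big(\cdots(B_2(B_1x)^{k_1})^{k_2}\cdots\big)\Big)^{k_L},$$
with powers taken entrywise. The weights $w=(A,B_1,\dots,B_L)$ have independent standard normal priors. The data are $Y=f_0(X)+\text{noise}$, with standard normal inputs and noise.

**Function space.** Put $K_0=1$, $K_\ell=k_1\cdots k_\ell$ and $K=K_L$. Let $S_j$ be the space of homogeneous polynomials of degree $j$ in $M$ variables. Its dimension is $D_j=\binom{M+j-1}{j}$, and we set $D_j=0$ for $j<0$. The network lies in $\mathcal F=S_K^N$, which has dimension $ND$ with $D=D_K$.

Sums and products over $|\gamma|=K$ run over the exponents of the $D$ monomials of degree $K$. Define
$$\Gamma_e=\sum_{j\ge1}D_{K-je}=\sum_{|\gamma|=K}\lfloor\gamma_1/e\rfloor,\qquad \Gamma=\Gamma_1=\frac{KD}{M}=\binom{M+K-1}{M}.$$
For an $M\times M$ matrix $g$, the linear map $f\mapsto f\circ g$ on $\mathcal F$ has determinant $(\det g)^{N\Gamma}$.

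**Rank of the truth.** For $f_0\in\mathcal F$, let $q=\dim\{v:\partial_vf_0=0\}$ be the number of input directions it ignores. Its **rank** is $r=M-q$.

**Learning coefficient.** The Kullback–Leibler function is a positive definite quadratic form in $f_w-f_0$. We use the volume characterization of $\lambda$:
$$V(\varepsilon):=\mathbb P\big(|f_w-f_0|\le\varepsilon\big)=\varepsilon^{2\lambda+o(1)}\qquad(\varepsilon\to0),$$
where $\mathbb P$ is the prior.

**Saturation.** The network is **saturated at $f_0$** if, near $f_0$, the law of $f_w$ has a Lebesgue density on $\mathcal F$ that is continuous and strictly positive at $f_0$. This is effective regularity with target space $\mathcal F$. By Theorems 1 and 2 of Anonymous (2027), the learning coefficient and the singular fluctuation $\nu$ then both equal $ND/2$, and Bayes and maximum likelihood both have leading error $ND/(2n)$.

Our theorems concern the prior. Their translation into generalization errors uses the standing assumptions of that paper.

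**Definition 1 (Wide network).** The network is **wide** if

- **(W1)** $H_1\ge D_{k_1}+N(\Gamma-k_1\Gamma_{k_1})$;
- **(W2)** $H_\ell\ge D_{K_\ell}+N\Gamma_{K_{\ell-1}}$ for $1<\ell<L$;
- **(W3)** $H_L\ge D+N\Gamma_{K_{L-1}}$ or $H_L\ge\max(D+N,\,N\Gamma)$.

A simple sufficient condition is
$$H_\ell\ge\max(D+N,\,N\Gamma)\quad\text{for all }\ell.\tag{1}$$
Indeed, $\Gamma_{k_1}\ge D_{K-k_1}\ge D_{k_1}$ gives (W1). For $1<\ell<L$, the chain $\Gamma-\Gamma_{K_{\ell-1}}\ge\Gamma-\Gamma_2\ge D_{K-1}\ge D_{K_\ell}$ gives (W2).

Less is needed at large depth. We have $\Gamma-k_1\Gamma_{k_1}\le(k_1-1)D$, and $\Gamma_e\le\Gamma/2$ for $e\ge2$. So widths $D+N\Gamma/2$ suffice once $K\ge2k_1M$.

A wide network realizes every function in $\mathcal F$ (Appendix B.1). Its maximum likelihood estimator is therefore ordinary least squares, with coefficient $ND/2$ at every truth.

## 3 A RUNNING EXAMPLE: THREE QUADRATIC LAYERS

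Take $M=2$, $N=1$ and three quadratic layers. Then $K=8$, $D=9$, $\Gamma=36$, $\Gamma_2=16$ and $\Gamma_4=6$. The network is wide when $H_1\ge7$, $H_2\ge21$ and $H_3\ge15$.

The zero function has rank $0$. Nonzero multiples of the eighth power of a linear form have rank $1$, and all other truths have rank $2$. Maximum likelihood has coefficient $9/2$ in each case.

## 4 THE REDUCTION PRINCIPLE

Let $f^\circ$ be the network in which $B_1$ is replaced by a uniformly random $H_1\times M$ matrix $U$ with orthonormal columns.

**Theorem 1 (Reduction principle).** *Suppose the network is wide. Then $f_w$ has the law of $f^\circ\circ g$, where $g$ is an independent $M\times M$ matrix with density proportional to $|\det g|^{H_1-M}e^{-|g|^2/2}$. The polynomial $f^\circ$ has a continuous, strictly positive density $\rho^\circ$ on $\mathcal F$, and*
$$\rho^\circ(f)\le C_\kappa(1+|f|)^{-\kappa}\quad\text{for every }\kappa\ge0.$$

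The proof is in Appendices A and B. The factorization is standard. The content of the theorem is the bound on $\rho^\circ$.

*Remark 1.* Given the hidden weights, the output is Gaussian, so we need a negative moment of the determinant of its covariance. We track a weighted product of Cholesky pivots, which passes from one layer to the previous one. The weights count how often each monomial occurs when the monomials of degree $K$ are factored greedily.

## 5 THE LEARNING COEFFICIENT AT EVERY TRUTH

**Theorem 2 (Learning coefficient).** *Suppose the network is wide. For every $f_0\in\mathcal F$, of rank $r=M-q$,*
$$2\lambda=\min_{u_1\ge\dots\ge u_q\ge0}\phi(u),\qquad \phi(u)=\sum_{i=1}^q(H_1-q+2i-1)\,u_i+N\sum_{|\gamma|=K}\Big(1-\sum_{i=1}^q\gamma_iu_i\Big)_+ .$$
*For $q=0$ this means $2\lambda=ND$.*

The proof is in Appendix C. The first layer shrinks the ignored input directions by factors $\varepsilon^{u_i}$. The first sum is the prior cost of doing so. The second is the cost of fitting the coefficients that this shrinking has not already made small.

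*Remark 2.* Formally setting $K=1$ gives $2\lambda=\min_{0\le j\le q}\{NM-j(N+q-H_1-j)\}$. This is the value of Aoyagi & Watanabe (2005) for $H_1\ge M$.

## 6 WHEN THE POINT ESTIMATE GENERALIZES LIKE THE POSTERIOR

**Theorem 3 (Saturation at a given truth).** *Suppose the network is wide. If $r=M$, it is saturated at $f_0$. If $r<M$, put*
$$H^*(r)=N\binom{M+K-1}{M}+M-r.$$

- *(i) If $H_1\ge H^*(r)$, the network is saturated at $f_0$.*
- *(ii) If $H_1=H^*(r)-1$, it is not saturated at $f_0$, but $\lambda=ND/2$.*
- *(iii) If $H_1\le H^*(r)-2$, it is not saturated at $f_0$, and $\lambda<ND/2$.*

In case (iii), Bayes is strictly better than maximum likelihood. For networks of a common width we can drop the assumption of wideness.

**Theorem 4 (The saturation width).** *Let all $L\ge2$ hidden layers have width $H$.*

- *(i) The network is saturated at every $f_0\in\mathcal F$ if and only if*
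$$H\ \ge\ \max\left\{\binom{M+K-1}{K}+N,\ \ N\binom{M+K-1}{M}+M\right\}.$$
- *(ii) If $NK>M$ and $f_0$ has rank $r<M$, the network is saturated at $f_0$ if and only if $H\ge H^*(r)$.*

The proofs are in Appendix D. The first term in (i) comes from the last hidden layer and the second from the first. At $K=1$ both equal the linear threshold $N+M$. Depth and the individual activation degrees enter only through $K$.

*Remark 3 (Running example).* With common width $H$, the learning coefficient is as follows. A star marks saturation.

| $H$ | 21 | 28 | 36 | 37 | 38 |
|---|---|---|---|---|---|
| $r=0$ | 21/8 | 7/2 | 71/16 | 9/2 | 9/2 ★ |
| $r=1$ | 7/2 | 4 | 9/2 | 9/2 ★ | 9/2 ★ |
| $r=2$ | 9/2 ★ | 9/2 ★ | 9/2 ★ | 9/2 ★ | 9/2 ★ |

## 7 BEYOND MONOMIALS

Now let $L\ge1$, and let the activations $\psi_\ell$ be arbitrary polynomials of degrees $k_\ell\ge1$. The network may have standard normal biases in all layers. The input distribution may be any law with finite moments, and functions that agree almost surely are identified.

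Let $V_0\ne0$ be the span of the input coordinates, together with the constants if there are biases. Put $V_\ell=\operatorname{span}\{\psi_\ell\circ z:z\in V_{\ell-1}\}$ and $d_\ell=\dim V_\ell$.

**Proposition 1.** *If $H_\ell\ge d_\ell+Nd_LK/K_{\ell-1}$ for all $\ell$, then $f_w$ has a bounded, continuous, strictly positive density on $V_L^N$. The network is thus effectively regular at every truth, with effective dimension $Nd_L$.*

The proof is in Appendix E.

For inputs supported on $m$ points we have $d_\ell\le m$, so width $(NK+1)m$ suffices. This applies to the empirical distribution of a training set. At that width, no interpolating weight has a local learning coefficient (Lau et al., 2023) below $Nd_L/2$ for the squared training loss, however degenerate its Hessian is.

## 8 RELATED WORK

**Linear and shallow networks.** Aoyagi & Watanabe (2005), Aoyagi (2025) and Pepin Lehalleur & Rimányi (2024) compute learning coefficients of linear networks. Anonymous (2027) introduces saturation and reduces it to a negative moment of a Gram determinant. We start from that reduction. Watanabe (2026) and Kurumadani (2026) bound $\lambda$ from above for one nonlinear hidden layer. Our upper bound on $\lambda$ uses Watanabe's idea of shrinking the first layer. The matching lower bound needs Theorem 1.

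**Polynomial networks.** Kileel et al. (2019) study the widths at which these networks fill their ambient space, and Kohn et al. (2026) study their critical parameters. Graziani (2026) shows that $\lambda$ is half the dimension of the function class when the differential has maximal rank along the whole true set, and gives upper bounds when the rank drops. Cullen et al. (2026) treat shallow quadratic networks under nondegeneracy conditions. Sergeant-Perthuis et al. (2026) compute $\lambda$ for models with two parameters. Theorem 2 imposes no nondegeneracy on the true set, and we know of no earlier formula of this kind for deep polynomial networks.

**Pushforward measures.** Glazer & Hendel (2018) show that sufficiently many convolutions regularize an algebraic pushforward, which is a qualitative form of saturation for one layer. Lemma 4 below is a non-sharp, covariance-uniform estimate of the kind studied in Tarry's problem (see Basu et al., 2021). Selecting points of maximal determinant is Fekete's classical device, and organizing determinants by leading monomials follows Zaharjuta (1975). Gressman (2011) proves related bounds on negative moments of determinants.

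## 9 DISCUSSION

The linear theory of saturation extends to deep monomial networks once $N$ is replaced by $N\binom{M+K-1}{M}$. Hence expressivity and effective regularity separate with depth. Width $D$ already realizes every function in $\mathcal F$, whereas a truth that ignores even one input direction needs width greater than $(NK/M)D$ to saturate when $NK>M$.

We have not determined $\lambda$ below the widths of Definition 1, nor its multiplicity and $\nu$ below saturation. Theorems 1–4 require two hidden layers. Whether gradient descent reaches the maximum likelihood estimator in these networks remains a separate question.

# APPENDIX

**Standard facts.** Let $B$ be a standard normal $H\times m$ matrix with $H\ge m\ge1$. We use three consequences of the Wishart distribution (Muirhead, 2005).

- **(G1)** $B$ has the law of $Ug$, where $U$ is uniform with orthonormal columns and $g$ is an independent $m\times m$ matrix with density proportional to $|\det g|^{H-m}e^{-|g|^2/2}$.
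- **(G2)** The singular values $s_1\le\dots\le s_m$ of $B$ have density proportional to $\prod_is_i^{H-m}e^{-s_i^2/2}\prod_{i<j}(s_j^2-s_i^2)$.
- **(G3)** $\mathbb E\det(B^\top B)^{-a/2}<\infty$ if and only if $a<H-m+1$.

Positive constants $c,C$ may change from line to line. In Appendices A and B they never depend on a covariance matrix that we condition on.

## A NEGATIVE MOMENTS THROUGH ONE LAYER

The **pivots** of a positive semidefinite matrix $\Sigma$ with ordered indices are
$$\sigma_j=\min\big\{(v^\top\Sigma v)^{1/2}:\ v_j=1,\ v_i=0\text{ for }i>j\big\}.$$
They are monotone in $\Sigma$, and $\prod_j\sigma_j^2=\det\Sigma$. For invertible $\Sigma$ they form the diagonal of its lower triangular Cholesky factor. If $z\sim\mathcal N(0,\Sigma)$, then $\sigma_j$ is the standard deviation of $z_j$ given $z_1,\dots,z_{j-1}$.

We order the monomials in $z_1,\dots,z_d$ lexicographically, comparing the exponent of $z_d$ first.

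**Lemma 1.** *Let $z\sim\mathcal N(0,\Sigma)$ with positive pivots $\sigma_i$. Let $P_1,\dots,P_m$ be real polynomials with leading monomials $z^{\alpha_j}$ and leading coefficients $1$. Let $s_j\ge0$ and $\theta=\sum_js_j\alpha_j$. If every $\theta_i<1$, then*
$$\mathbb E\prod_j|P_j(z)|^{-s_j}\le C_\theta\prod_i\sigma_i^{-\theta_i}.$$

*Proof.* Condition on $z_1,\dots,z_{d-1}$. Almost surely,
$$P_j=P_j'\prod_{l=1}^{\alpha_{jd}}(z_d-r_{jl}),\qquad r_{jl}\in\mathbb C.$$
Here $P_j'$ is a polynomial in $z_1,\dots,z_{d-1}$ with leading coefficient $1$ and leading exponent $(\alpha_{j1},\dots,\alpha_{j,d-1})$.

The conditional density of $z_d$ is at most $1/\sigma_d$. Splitting at $|z_d-\operatorname{Re}r|=\sigma_d$ bounds the conditional expectation of $|z_d-r|^{-\theta_d}$ by $(1+2/(1-\theta_d))\sigma_d^{-\theta_d}$, for every $r\in\mathbb C$. The exponents of all the linear factors sum to $\theta_d$, so Hölder's inequality gives the same bound for their product. Now apply induction on $d$ to the $P_j'$. ∎

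The constant does not depend on the lower coefficients of the $P_j$. This allows them to be random in the next lemma.

**Lemma 2 (One layer).** *Let $c_1,\dots,c_m$ be fixed real polynomials with strictly increasing leading monomials $z^{\alpha_1},\dots,z^{\alpha_m}$. Let $z^1,\dots,z^H$ be independent $\mathcal N(0,\Sigma)$ vectors, with positive pivots $\sigma_i$. Let $\tau_j$ be the pivots of $\sum_hc(z^h)c(z^h)^\top$. Let $s_j\ge0$ and $\theta=\sum_js_j\alpha_j$. If $H-m+1>\max_i\theta_i$, then*
$$\mathbb E\prod_j\tau_j^{-s_j}\le C\prod_i\sigma_i^{-\theta_i},$$
*with $C$ independent of $\Sigma$.*

*Proof.* The $c_j$ are linearly independent, so the determinants used below are almost surely nonzero.

**Step 1: select $m-1$ neurons.** Let $E=\operatorname{span}(c_1,\dots,c_{m-1})$. For a set $I$ of $m-1$ neurons, let $P_j^I$ be the element of $c_j+\operatorname{span}(c_1,\dots,c_{j-1})$ with the least sum of squares over $I$. It depends only on the neurons in $I$, and it has the same leading term as $c_j$.

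Choose $I$ to maximize $|\det(c_i(z^h))_{i<m,\,h\in I}|$. Cramer's rule gives
$$\max_h|P(z^h)|\le(m-1)\max_{h\in I}|P(z^h)|\qquad(P\in E).$$
Let $P_j^*$ be the corresponding minimizer over all $H$ neurons. Its sum of squares is $\tau_j^2$. Then $P_j^I-P_j^*$ lies in $E$ and is bounded by $2\tau_j$ on $I$. Hence $|P_j^I(z^h)|\le(2m-1)\tau_j$ for every $h$.

**Step 2: share the moment among the others.** Put $n_0=H-m+1$. Step 1 gives
$$\prod_j\tau_j^{-s_j}\le C\sum_{|I|=m-1}\ \prod_{h\notin I}\ \prod_j|P_j^I(z^h)|^{-s_j/n_0}.$$
Fix $I$ and condition on its neurons. The remaining $n_0$ neurons are independent, and Lemma 1 applies to each with exponent vector $\theta/n_0$. Multiplying the $n_0$ bounds proves the claim. ∎

## B PROOF OF THE REDUCTION PRINCIPLE (THEOREM 1)

The factorization $f^\circ\circ g$ is (G1). It remains to study $\rho^\circ$.

### B.1 THE COVARIANCE RECURSION

Identify polynomials in $x$ with their coefficient vectors. Let $y_h\in S_{K_\ell}$ be the output of neuron $h$ in layer $\ell$, and put $\Sigma_\ell=\sum_hy_hy_h^\top$. Given the first $\ell$ layers, the preactivations of the next layer are independent $\mathcal N(0,\Sigma_\ell)$ vectors.

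For $z=\sum_{|\beta|=e}z_\beta x^\beta$, let $c_\gamma(z)$ be the coefficient of $x^\gamma$ in the power $z^k$. It is a sum, with positive coefficients, of all products $z_{\beta_1}\cdots z_{\beta_k}$ with $\beta_1+\dots+\beta_k=\gamma$.

Different $c_\gamma$ share no monomial, so they are linearly independent. Consequently $\Sigma_\ell$ is almost surely invertible whenever $\Sigma_{\ell-1}$ is invertible and $H_\ell\ge D_{K_\ell}$. We start from $\Sigma_0=I_M$.

When $\Sigma_L$ is almost surely invertible, the network realizes all of $\mathcal F$, and its density is
$$\rho(f)=(2\pi)^{-ND/2}\,\mathbb E\Big[\det\Sigma_L^{-N/2}\exp\Big(-\tfrac12\sum_{i=1}^Nf_i^\top\Sigma_L^{-1}f_i\Big)\Big].\tag{2}$$
This holds for any law of the first layer. The density is strictly positive, and it is lower semicontinuous by Fatou's lemma. If $\mathbb E\det\Sigma_L^{-N/2}<\infty$, it is bounded and continuous.

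### B.2 GREEDY FACTORIZATION

Fix any total order on the monomials of degree $e$, and order the variables $z_\beta$ in the same way. Let $x^\omega$ have degree divisible by $e$. Its **greedy factorization** $\beta_1,\beta_2,\dots$ repeatedly removes the highest monomial of degree $e$ that divides what remains.

For each $j$, the product $z_{\beta_1}\cdots z_{\beta_j}$ is the lexicographically largest product $z_{\beta_1'}\cdots z_{\beta_j'}$ for which $x^{\beta_1'+\dots+\beta_j'}$ divides $x^\omega$. To see this, sort a competing product in decreasing order and look at the first place where it differs.

In particular, the leading monomial of $c_\gamma$ is given by the greedy factorization of $x^\gamma$. Order the monomials $x^\gamma$ of degree $ke$ by these leading monomials, and call this the **induced order**.

By the same maximality, the highest divisor of $x^\omega$ of degree $ke$ is the product of its first $k$ greedy factors. Thus factoring greedily into degree $ke$, and then factoring each piece greedily into degree $e$, gives the greedy factorization into degree $e$.

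In degree $k_1$, put the mixed monomials first, in lexicographic order, and put the pure powers $x_i^{k_1}$ above them. Give the degrees $K_2,\dots,K_L$ the successive induced orders.

For $|\beta|=K_\ell$, let $m_\ell(\beta)$ be the total number of occurrences of $x^\beta$ in the greedy factorizations of all monomials of degree $K$. Then $m_L=1$. If $z^{\alpha_\gamma}$ is the leading monomial of $c_\gamma$, then for $\ell\ge2$,
$$m_{\ell-1}(\beta)=\sum_{|\gamma|=K_\ell}m_\ell(\gamma)\,\alpha_{\gamma\beta}\ \le\ \Gamma_{K_{\ell-1}}.\tag{3}$$
For the inequality, note that $x^\beta$ can occur at least $j$ times only in a multiple of $x^{j\beta}$. There are $D_{K-jK_{\ell-1}}$ such multiples.

Let $\sigma_{\ell,\beta}$ be the pivots of $\Sigma_\ell$, and define
$$Q_\ell=\prod_{|\beta|=K_\ell}\sigma_{\ell,\beta}^{-Nm_\ell(\beta)}.$$
Then $Q_L=\det\Sigma_L^{-N/2}$.

**Lemma 3.** *In a wide network, if $2\le\ell\le L$ and $\Sigma_{\ell-1}$ is invertible, then $\mathbb E[Q_\ell\mid\Sigma_{\ell-1}]\le CQ_{\ell-1}$.*

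When $H_\ell\ge D_{K_\ell}+N\Gamma_{K_{\ell-1}}$, this follows from Lemma 2 and (3). The only remaining case is the second alternative in (W3). It is needed for the exact threshold in Theorem 4, and we treat it next.

### B.3 THE LAST LAYER

Write $e=K_{L-1}\ge2$, $k=k_L$ and $m'=D_{K-e}$. Fix $\Sigma=\Sigma_{L-1}$, with pivots $\sigma_\beta$. From here on, $z_1,z_2,\dots\in S_e$ denote independent $\mathcal N(0,\Sigma)$ preactivations. Let $\chi$ be the characteristic function of $z_1^k\in S_K$.

**Lemma 4.** *If $p$ is even and $p\ge2m'+\Gamma_e$, then $\int|\chi|^p\le CQ_{L-1}^{1/N}$.*

*Proof.* The nonnegative function $|\chi|^p$ is the characteristic function of $\Psi=\sum_{h\le p}(-1)^hz_h^k$. By Gaussian smoothing and monotone convergence, its integral is at most $(2\pi)^D$ times any upper bound on the density of $\Psi$. We bound that density.

**Step 1: the Jacobian.** Write $z_h=\mathsf L_\Sigma\zeta_h$, where $\mathsf L_\Sigma$ is the Cholesky factor and $\zeta_h$ is standard normal. For a set $I$ of neurons, put $T_I=\sum_{h\in I}z_h^{k-1}(z_h^{k-1})^\top$. Let $\mu:S_e\otimes S_{K-e}\to S_K$ be multiplication. The derivative of $\Psi$ in the variables $(\zeta_h)_{h\in I}$, multiplied by its transpose, is
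$$J_I=k^2\,\mu\,(\Sigma\otimes T_I)\,\mu^\top.$$

Choose $I$ of size $m'$ to maximize $|\det(z_h^{k-1})_{h\in I}|$. Cramer's rule gives $T_{I^c}\preceq CT_I$, and hence $J_{I^c}\preceq CJ_I$. By Cauchy–Binet, some set $\mathcal C$ of $D$ coordinates of $(\zeta_h)_{h\in I}$ satisfies
$$|\det\partial_{\mathcal C}\Psi|\ge c\det J_{I^c}^{1/2}.\tag{4}$$

**Step 2: change of variables.** Fix a pair $(I,\mathcal C)$ and all coordinates outside $\mathcal C$. The right side of (4) is then constant. It is almost surely positive by Step 3.

By Bézout's theorem, a point has at most $k^D$ nondegenerate preimages under the resulting map $\mathbb R^D\to\mathbb R^D$. So for any Borel set $E$, the conditional probability that (4) holds and $\Psi\in E$ is at most $C\operatorname{vol}(E)\det J_{I^c}^{-1/2}$. Summing over the finitely many pairs shows that $\Psi$ has density at most $C\,\mathbb E\det J_{I^c}^{-1/2}$, where $I^c$ is now a fixed set of $p-m'$ neurons.

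**Step 3: a triangular minor.** Give degree $K-e$ the order induced from degree $e$. Let $\mathsf L_T$ and $\tau_{\gamma'}$ be the Cholesky factor and the pivots of $T_{I^c}$. Order the pairs $(\beta,\gamma')$ by $\beta$ first. Then $\mathsf L_\Sigma\otimes\mathsf L_T$ is lower triangular, with diagonal entries $\sigma_\beta\tau_{\gamma'}$.

Let $\beta(\gamma)$ be the first greedy factor of $x^\gamma$. The last nonzero entry in row $\gamma$ of $\mu$ is a $1$ in position $(\beta(\gamma),\gamma-\beta(\gamma))$. These positions are distinct. They therefore select a triangular minor of $\mu(\mathsf L_\Sigma\otimes\mathsf L_T)$, and
$$\det J_{I^c}^{1/2}\ge\prod_{|\gamma|=K}\sigma_{\beta(\gamma)}\,\tau_{\gamma-\beta(\gamma)}.$$

Apply Lemma 2 to the coefficients of $z^{k-1}$, with $s_{\gamma'}=\#\{\gamma:\gamma-\beta(\gamma)=\gamma'\}$. The greedy factors of $\gamma-\beta(\gamma)$ are the remaining greedy factors of $\gamma$. Hence
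$$\theta_\beta=m_{L-1}(\beta)-\#\{\gamma:\beta(\gamma)=\beta\}\le\Gamma_e<(p-m')-m'+1.$$
We conclude that $\mathbb E\det J_{I^c}^{-1/2}\le C\prod_\beta\sigma_\beta^{-m_{L-1}(\beta)}=CQ_{L-1}^{1/N}$. ∎

*End of the proof of Lemma 3.* Assume $H_L\ge\max(D+N,N\Gamma)$. If $NK\ge2M$, then $N\Gamma\ge2D$. Since $\Gamma_e\le\Gamma/2$, the first alternative in (W3) holds and we are done.

So assume $NK<2M$. Since $K$ is composite, either $M\ge4$ or $(M,N,K)=(3,1,4)$. Let $p$ be the least even integer that is at least $2m'+\Gamma_e$, and put $n_0=H_L-N+1$. Then $n_0>D$.

We claim that $n_0\ge Np$. If $M\ge4$, then
$$\Gamma-\Gamma_2\ge D_{K-1}+D_{K-3}=2D_{K-2}+\binom{M+K-4}{K-1}\ge2D_{K-2}+2.$$
Thus $p\le\Gamma-1$ and $n_0\ge N(\Gamma-1)\ge Np$. In the exceptional case, $p=20=\Gamma\le n_0$.

Let $a_h\in\mathbb R^N$ be the columns of $A$. For $\xi=(\xi_1,\dots,\xi_N)\in(\mathbb R^D)^N$, put $\chi_h=|\chi(\sum_ia_{ih}\xi_i)|$. Compute the characteristic function of the output in two ways, conditioning once on $\Sigma_L$ and once on $A$, and integrate. This gives
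$$(2\pi)^{ND/2}\,\mathbb E[Q_L\mid\Sigma]\le\mathbb E_A\int\prod_h\chi_h\,d\xi.$$

Consider the $n_0$ windows $\{j,\dots,j+N-1\}$, and let $A_j$ be the square submatrix of $A$ on window $j$. Each $h$ lies in at most $N$ windows, and $\chi_h\le1$. So $\prod_h\chi_h\le\prod_j\prod_{h=j}^{j+N-1}\chi_h^{1/N}$. Hölder's inequality and a linear change of variables in each window give
$$\int\prod_h\chi_h\,d\xi\le\Big(\int|\chi|^{n_0/N}\Big)^N\prod_{j=1}^{n_0}|\det A_j|^{-D/n_0}.$$
By Lemma 4 the first factor is at most $CQ_{L-1}$.

The second factor has finite expectation. Write each $|\det A_j|$ as the product of the distances from its columns to the spans of their predecessors in the window. Given $a_1,\dots,a_{h-1}$, the distances measured from $a_h$ are to nested subspaces of distinct dimensions below $N$. In an adapted orthonormal basis they dominate the absolute values of distinct coordinates of $a_h$. These coordinates are independent standard normals, and $D/n_0<1$. Integrating $a_{H_L},\dots,a_1$ in turn gives a finite constant. ∎

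### B.4 THE FIRST LAYER

Put $\mathcal R(B)=\mathbb E[Q_L\mid B_1=B]$. Iterating Lemma 3 gives $\mathcal R(B)\le CQ_1(B)$. Replacing $B$ by $Bg$ composes every neuron with $g$, so for invertible $g$,
$$\mathcal R(Bg)=|\det g|^{-N\Gamma}\,\mathcal R(B).$$

We show that $\mathbb E\,\mathcal R(U)<\infty$. Choose $M$ rows of $U$ that form a matrix $U_I$ of maximal absolute determinant. Cauchy–Binet gives $|\det U_I|\ge c$, so $\mathcal R(U)\le C\,\mathcal R(UU_I^{-1})$. Up to a permutation of rows, $UU_I^{-1}$ consists of $I_M$ and a block $B^0$ with entries in $[-1,1]$.

For each fixed $I$, this block has a bounded density. Indeed, by (G1) it has the law of $B_{I^c}B_I^{-1}$ for Gaussian $B$, and its conditional density given $B_I$ is at most $C|\det B_I|^{H_1-M}$. On the cube, a bounded density is at most a constant times the Gaussian one. It therefore suffices to bound $\mathbb E\,Q_1$ when the first layer consists of $I_M$ and a standard normal block $B^0$.

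Write $k=k_1$. The identity rows supply the neurons $x_1^k,\dots,x_M^k$. So the pivot of every pure power is at least $1$. The mixed monomials come first in our order, so their pivots depend only on $B^0$. If $M=1$, there are no mixed monomials and we are done.

Otherwise, apply Lemma 2 to the $D_k-M$ mixed coefficients and the $H_1-M$ rows of $B^0$, with weights $Nm_1(\beta)$. Greedy factorization removes $x_i^k$ from $x^\gamma$ exactly $\lfloor\gamma_i/k\rfloor$ times. Hence
$$\theta_i=N\sum_{\beta\text{ mixed}}m_1(\beta)\beta_i=N(\Gamma-k\Gamma_k).$$
By (W1), this is less than $(H_1-M)-(D_k-M)+1$. Thus $\mathbb E\,\mathcal R(U)<\infty$, and (2) shows that $\rho^\circ$ is bounded, continuous and positive.

**Decay.** The exponential in (2) is at most $C_\kappa(1+\|\Sigma_L\|)^{\kappa/2}(1+|f|)^{-\kappa}$. Since $U$ is bounded,
$$(1+\|\Sigma_L\|)^{\kappa/2}\le C_\kappa\exp\Big(\tfrac14\sum_{\ell\ge2}|B_\ell|^2\Big).$$
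Up to normalization, inserting this factor doubles the prior variances of $B_2,\dots,B_L$. By homogeneity that only multiplies $\Sigma_L$ by a constant, so the expectation remains finite. This proves Theorem 1. ∎

## C PROOF OF THEOREM 2

Rotate the inputs so that $f_0$ ignores $x_1,\dots,x_q$. Give $\mathcal F$ the rotation-invariant (Bombieri) inner product, in which monomials are orthogonal. If $g$ has singular values $t_i$, then $f\mapsto f\circ g$ has singular values $t^\gamma$, each repeated $N$ times.

Let $s_1\le\dots\le s_q$ be the singular values of the first $q$ columns of $B_1$. Write $s^\gamma=\prod_{i\le q}s_i^{\gamma_i}$, and put
$$W(\varepsilon)=\mathbb E\prod_{|\gamma|=K}\min(1,\varepsilon/s^\gamma)^N.$$

**Step 1: $V\ge cW$.** Apply (G1) to the first $q$ columns only. Then $f_w$ has the law of $f^\flat\circ\operatorname{diag}(g',I_r)$, where $g'$ has singular values $s_i$ and is independent of $f^\flat$.

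The last covariance of $f^\flat$ is congruent to that of $f_w$, so it is almost surely invertible. By (2), the density of $f^\flat$ is positive and lower semicontinuous. It is therefore bounded below on the unit ball around $f_0$.

Since $f_0\circ\operatorname{diag}(g',I_r)=f_0$, the conditional probability that $|f_w-f_0|\le\varepsilon$ is at least
$$c\operatorname{vol}\{P:|P|\le1,\ |P\circ\operatorname{diag}(g',I_r)|\le\varepsilon\}\ \ge\ c\prod_\gamma\min(1,\varepsilon/s^\gamma)^N.$$
Taking expectations gives $V\ge cW$.

**Step 2: a chain rule bound.** The gradients of the components of $f_0$ span a space of dimension $r$. Choose $r$ components and evaluation points whose gradients are independent. For $f\in\mathcal F$, let $\Lambda(f)$ be the $r\times M$ matrix of the corresponding gradients of $f$. Then $\Lambda$ is linear, and $\Lambda(f_0)=(0,\Lambda_0)$ with $\Lambda_0$ invertible. The chain rule gives
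$$\Lambda(P\circ g)=Zg,\qquad|Z|\le C|P|\,|g|^{K-1}.\tag{5}$$

**Step 3: $V\le\varepsilon^{-o(1)}W$.** Fix $\eta>0$ and put $R=\varepsilon^{-\eta}$. By Theorem 1, the probability that $|f^\circ|>R$ or $|g|>R$ is smaller than every power of $\varepsilon$. Since $W\ge c\varepsilon^{ND}$, we may discard this event. Given $g$, boundedness of $\rho^\circ$ yields
$$\mathbb P\big(|f^\circ|\le R,\ |f^\circ\circ g-f_0|\le\varepsilon\mid g\big)\le C\prod_\gamma\min(R,\varepsilon/t^\gamma)^N.\tag{6}$$

Suppose that the event in (6) is nonempty and $|g|\le R$. Let $Y$ consist of the first $q$ columns of $g$. Its singular values have the law of $s$, because $B_1$ has the law of $Ug$. For $v=(v',v'')\in\mathbb R^q\times\mathbb R^r$, equation (5) gives
$$|v''|\le C(R^K|gv|+\varepsilon|v|),\qquad|Yv'|\le|gv|+R|v''|.$$

The map $v\mapsto(Yv',v'')$ has singular values $s_1,\dots,s_q,1,\dots,1$. Call them $\tilde t_i$, sorted in the same way as the $t_i$. The min–max principle gives $\tilde t_i\le CR^{K+1}(t_i+\varepsilon)$. Also $\tilde t_i\le R$.

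Fix $\gamma$ and let $\varepsilon$ be small. If $t_i\le\varepsilon$ for some $i$ with $\gamma_i>0$, then $\tilde t^\gamma\le R^C\varepsilon$. Otherwise $\tilde t^\gamma\le R^Ct^\gamma$. In both cases,
$$\min(R,\varepsilon/t^\gamma)\le R^C\min(1,\varepsilon/\tilde t^\gamma).$$
Hence $V(\varepsilon)\le\varepsilon^{-C\eta}W(\varepsilon)$ for small $\varepsilon$, with $C$ independent of $\eta$.

**Step 4: the exponent of $W$.** Since $H_1\ge q$, we have $\phi(u)\ge\sum_iu_i$. So $\phi$ attains its minimum $\phi_*$. At a minimizer $u$, restrict each $s_i$ to $[4^i\varepsilon^{u_i},\,2\cdot4^i\varepsilon^{u_i}]$. By (G2), this gives $W\ge c\varepsilon^{\phi_*}$.

Conversely, define $u_i$ by $\min(s_i,1)=\varepsilon^{u_i}$, and use $s_j^2-s_i^2\le s_j^2$ in (G2). For $0<\eta<1$,
$$W\le C\int_{s_1\le\dots\le s_q}\varepsilon^{\phi(u)}\prod_ie^{-s_i^2/4}\frac{ds_i}{s_i}\le C\varepsilon^{(1-\eta)\phi_*}\Big(\int_0^\infty\min(s,1)^\eta e^{-s^2/4}\frac{ds}{s}\Big)^q.$$
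The last integral is finite. Letting $\eta\to0$ gives $V(\varepsilon)=\varepsilon^{\phi_*+o(1)}$. ∎

## D PROOFS OF THE SATURATION THEOREMS

### D.1 PROOF OF THEOREM 3

Keep the coordinates of Appendix C, and put $\Delta=N\Gamma+M-H_1$. The condition $H_1\ge H^*(r)$ reads $\Delta\le r$.

**Saturation.** By Theorem 1, the network has the positive density
$$\rho(f)=c\int|\det g|^{-\Delta}e^{-|g|^2/2}\,\rho^\circ(f\circ g^{-1})\,dg.$$
If $\Delta\le0$, it is continuous by dominated convergence. Assume $\Delta>0$.

Let $T(f)$ be the matrix whose first $q$ rows are $(I_q,0)$ and whose last $r$ rows are $\Lambda(f)$. It is invertible near $f_0$. Substitute $g=\tilde g\,T(f)$. Then $Z=\Lambda(f)g^{-1}$ consists of the last $r$ rows of $\tilde g^{-1}$. By (5) and the decay of $\rho^\circ$, the new integrand is at most
$$C_\kappa|\det\tilde g|^{-\Delta}(1+|Z|)^{-\kappa}e^{-c|\tilde g|^2},$$
uniformly for $f$ near $f_0$.

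Let $Y$ consist of the first $q$ columns of $\tilde g$. The complementary minor identity for $\tilde g^\top\tilde g$ reads
$$(\det\tilde g)^2=\det(Y^\top Y)/\det(ZZ^\top).$$
With $\kappa=r\Delta$, the bound is therefore at most $C\det(Y^\top Y)^{-\Delta/2}e^{-c|\tilde g|^2}$. This is integrable if $q=0$. By (G3) it is also integrable if $\Delta<M-q+1=r+1$. Dominated convergence makes $\rho$ continuous near $f_0$ in both cases.

**Failure.** Suppose $q\ge1$ and $H_1<H^*(r)$, that is, $N\Gamma\ge H_1-q+1$. Step 1 of Appendix C, monotone convergence and (G3) give
$$\frac{V(\varepsilon)}{\varepsilon^{ND}}\ge c\,\mathbb E\prod_\gamma\min(1/\varepsilon,\,1/s^\gamma)^N\ \longrightarrow\ c\,\mathbb E\prod_is_i^{-N\Gamma}=\infty.$$
So the density is not bounded near $f_0$.

**The value of $\lambda$.** The function $\phi$ is convex, and near $0$ it equals
$$ND+\sum_i(H_1-q+2i-1-N\Gamma)\,u_i.$$
The smallest coefficient is that of $u_1$, and the direction $(1,0,\dots,0)$ is feasible. So $\phi_*=ND$ if $H_1\ge N\Gamma+q-1$, and $\phi_*<ND$ otherwise. ∎

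### D.2 PROOF OF THEOREM 4

**Step 1: saturation at a truth with $r<M$ forces $H\ge N\Gamma$.** Let $f_0$ ignore $x_1$. Let $E$ be a ball around $f_0$ on which the density lies between two positive constants.

For $0<t<1$, the set $E_t=E\circ\operatorname{diag}(t,1,\dots,1)$ lies in $E$ and has volume $t^{N\Gamma}\operatorname{vol}(E)$. Multiplying the first column of $B_1$ by $t$ maps $\{w:f_w\in E\}$ into $\{w:f_w\in E_t\}$. This map has Jacobian $t^H$ and does not decrease the prior density. Hence
$$Ct^{N\Gamma}\ge\mathbb P(f_w\in E_t)\ge t^H\,\mathbb P(f_w\in E).$$
Letting $t\to0$ gives $H\ge N\Gamma$.

**Step 2: saturation at zero forces $H\ge D+N$.** For $M=1$ this follows from Step 1, so let $M\ge2$. Taking $|A|\le c\varepsilon$ and bounded hidden weights gives $V(\varepsilon)\ge c\varepsilon^{NH}$. Thus saturation requires $H\ge D$, and then all the $\Sigma_\ell$ are almost surely invertible.

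Suppose $D\le H<D+N$, and use the notation of B.3. Condition on $\Sigma_{L-1}$ and on $z_1,\dots,z_{D-1}$. The constants in this step may depend on these data. Choose a unit vector $\xi$ orthogonal to $z_1^k,\dots,z_{D-1}^k$, and put $P(z)=\langle\xi,z^k\rangle$.

Since $D-1\ge D_{K-e}$, the polynomials $z_1^{k-1},\dots,z_{D-1}^{k-1}$ almost surely span $S_{K-e}$. Their products with $S_e$ then span $S_K$. Hence $\nabla P(z_h)\ne0$ for some $h<D$, so $P$ has a regular zero. For small $\delta$, a fresh neuron therefore satisfies $|P(z)|\le\delta$ and $|z|\le C$ with probability at least $c\delta$.

If all $H-D+1$ remaining neurons do so, then $\det\Sigma_L\le C\delta^2$. Thus $Q_L\ge c\delta^{-N}$ with conditional probability at least $c\delta^{H-D+1}\ge c\delta^N$. It follows that $\mathbb E\,Q_L=\infty$. By (2) and Fatou's lemma, $\rho(f)\to\infty$ as $f\to0$, which contradicts saturation.

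**Step 3: conclusion.** If $H\ge\max(D+N,N\Gamma+M)$, the network is wide by (1), and Theorem 3 gives saturation at every truth. Conversely, saturation at zero implies (1) by Steps 1 and 2. Theorem 3 then gives $H\ge N\Gamma+M$. This proves (i).

For (ii), we first check that $NK>M$ implies $N\Gamma\ge D+N$. If $N\le D/M$, then $N\Gamma-D\ge D/M\ge N$. If $N>D/M$, then $N(\Gamma-1)\ge NM>D$.

Saturation at $f_0$ implies $H\ge N\Gamma$ by Step 1, and so does $H\ge H^*(r)$. Either condition therefore implies (1), and Theorem 3 shows that the two are equivalent. ∎

## E PROOF OF PROPOSITION 1

The first preactivations are nondegenerate Gaussian vectors in $V_0$. Choose bases of the $V_\ell$ recursively. By the definition of $V_\ell$, the coordinates of $z\mapsto\psi_\ell\circ z$ are linearly independent polynomials of degree at most $k_\ell$ on $V_{\ell-1}$. Gaussian elimination gives a basis of $V_\ell$ in which their leading monomials are strictly increasing.

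If there are biases, every $V_\ell$ contains the constants. A bias adds a positive semidefinite term to the next covariance, which can only increase its pivots.

Start with weight $N$ on each of the $d_L$ pivots of the last covariance, and apply Lemma 2 from layer $L$ down to layer $1$. Passing through layer $\ell$ multiplies the total weight by at most $k_\ell$. At that layer we therefore have
$$\max_i\theta_i\le Nd_LK/K_{\ell-1}<H_\ell-d_\ell+1,$$
so every application is valid. Hence $\mathbb E\det\Sigma_L^{-N/2}<\infty$. Formula (2), read on $V_L^N$, gives a bounded, continuous, strictly positive density. The target model is linear regression on $V_L^N$, which is regular. ∎
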